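# A Linear Rate Independent of Conditioning for Convex $\ell_1$-Regularized Optimization with Active Set Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthant-based adaptive method (OBA) of Keskar, Nocedal, Öztoprak and Wächter converges at the linear rate $1-1/\kappa$, where $\kappa$ is the condition number. We equip it with a stronger safeguard. With no additional assumptions or input parameters, the rate becomes $1-\Omega(1/s)$, where $s$ is the number of nonzeros in the solution. This rate depends on neither $\kappa$ nor the dimension, and it takes effect after a number of iterations bounded in terms of $s$ and $\kappa$ alone. We also bound the iteration count at every accuracy and prove a lower bound for all deterministic methods, including those that use Hessians. The two bounds agree up to an absolute constant when $s\le\kappa^{1/3}/\log^2(2\kappa)$, and up to a factor $O(\log^2\kappa)$ in general.

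## 1. Introduction

We study the global convergence rate of active-set methods for the problem

$$\min_{x\in\mathbb R^n}\ \phi(x)=f(x)+\mu\|x\|_1, \tag{1}$$

where $\mu>0$ and $f$ is convex with an $L$-Lipschitz gradient. Let $x^\star$ be the solution, and let $\lambda$ be the strong convexity parameter of $f$ (quadratic growth of $\phi$ will suffice). For a relative accuracy $\varepsilon\in(0,1/2]$ we write

$$\Delta(x)=\phi(x)-\phi(x^\star),\qquad \kappa=L/\lambda,\qquad s=\max\{1,\|x^\star\|_0\},$$

$$J=\log(1/\varepsilon),\qquad m=\min\{s,J\}.$$

Throughout, $\log$ is the binary logarithm and $\|\cdot\|$ is the Euclidean norm.

The OBA method [1] takes Newton steps on predicted orthant faces and compares them with a soft-thresholding (ISTA) step. The main theorem of [1] gives $\Delta(x^k)\le(1-1/\kappa)^k\Delta(x^0)$, so $O(\kappa J)$ iterations reduce the error by the factor $\varepsilon$. Accelerated proximal gradient methods with restarts need $O(\sqrt\kappa J)$ iterations [2, 3], which is optimal in high dimension when nothing is assumed about $x^\star$ [4].

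Recent work shows that $\ell_1$ geometry allows more. Ouyang [5] obtained the rate $1/k^3$ on an $\ell_1$ ball for quadratics. Martínez-Rubio, Bullins, Guzmán and Molina [6], building on [7], and Loginov et al. [8] obtained it for general smooth functions, up to logarithms. Restarting such a method around thresholded iterates leads to about $(s\kappa)^{1/3}J$ iterations, and we take this as the benchmark. In all these bounds a power of $\kappa$ *multiplies* $J$. The same is true of homotopy methods [9], with a restricted condition number in place of $\kappa$.

Local results are of a different kind. The superlinear rates in [10, 11, 12] require more smoothness than is assumed here. If the support of $x^\star$ were known, the center-of-gravity method [13, §2.1] would converge at the rate $1-\Omega(1/s)$. However, bounds on the time needed to identify the support, such as [14], involve a strict complementarity margin. That margin may be zero, and the nonzero entries of $x^\star$ may be arbitrarily small.

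We show that ill-conditioning need not be paid for at every level of accuracy. The complexity of (1) is governed by

$$\mathcal N(s,\kappa,\varepsilon)=\min\Big\{\sqrt\kappa\,J,\ \ sJ+(s\kappa)^{1/3}m^{2/3}\Big\}. \tag{2}$$

The term $(s\kappa)^{1/3}m^{2/3}$ stops growing once $J\ge s$. For fixed $s$, the complexity is the *sum* $\Theta(\kappa^{1/3}+\log(1/\varepsilon))$. As in [1], the guarantee comes from the safeguard, and the Newton steps are left unchanged.

Section 2 describes the two procedures that make up the safeguard. Section 3 combines them with OBA and states the convergence theorem. Section 4 gives the lower bound, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. The Proposed Algorithm

For $y\in\mathbb R^n$, let

$$y_{\rm ISTA}=\arg\min_u\ \nabla f(y)^T(u-y)+\tfrac L2\|u-y\|^2+\mu\|u\|_1 .$$

The vector $x_I$ agrees with $x$ on the index set $I$ and is zero elsewhere.

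We call $z$ a *center* of a probability distribution if every closed halfspace containing $z$ has probability at least $1/4$. The mean of a log-concave density is a center, because every halfspace containing it has probability at least $1/e$ [15, Lemma 5.12]. All densities below are log-concave, and any center may be used. Choosing the mean makes the method deterministic.

The first procedure tries to decrease $\phi$ by a prescribed amount $\delta$ within $5T$ steps. It predicts that the largest components of $x$ are free, and it expresses this prediction through a density. The density is wide in the predicted variables and along the direction that sends all other variables to zero. It is narrow in the remaining coordinates. The parameter $K\ge2$ is set in Section 3.

**Algorithm 1: Trial$(x,\delta,T)$**

1. Let $q=\min\{n,\lfloor T/(84\ln K)\rfloor\}$, and let $\mathcal F$ index the $q$ largest $|x_i|$. Set $\mathcal W=\mathcal F\cup\{0\}$ if $q\ge1$, and $\mathcal W=\emptyset$ otherwise.
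2. Let $d$ be the unit vector along $x_{\mathcal F^c}$, or zero if $x_{\mathcal F^c}=0$. For $\xi=(\xi_0,\dots,\xi_n)$ define
$$u(\xi)=x+(\xi_1,\dots,\xi_n)-\xi_0d.$$
3. Set $\beta=\frac1{22}\sqrt{\delta T/L}$. Let $b_i=K\beta$ for $i\in\mathcal W$ and $b_i=\beta$ otherwise. Initialize $\pi(\xi)\propto\exp(-\sum_i|\xi_i|/b_i)$ and $w=x$.
4. Repeat the following step $5T$ times. Take a center $\bar\xi$ of $\pi$, set $z=u(\bar\xi)$ and $y=w+(z-w)/T$, and compute the *candidate* $y_{\rm ISTA}$.
   - *Serious step.* If $\phi(y_{\rm ISTA})\le\phi(w)-\delta/(4T)$, set $w\leftarrow y_{\rm ISTA}$. If now $\phi(w)\le\phi(x)-\delta$, return **success**.
   - *Null step.* Otherwise, let $a$ be the unit vector along $y-y_{\rm ISTA}$, or zero if the two points coincide. Multiply $\pi$ by $e^{-\psi}$ and normalize, where
$$\psi(\xi)=\max\{0,\ 1+a^T(u(\xi)-z)/\beta\}.$$
5. Return **failure**.

The tradeoff between descent and deep cuts, which produces the cube root in (2), is taken from [6]. Our analysis of $\pi$ uses the relative entropy argument for exponential weights [16], with a randomly perturbed comparison point as in PAC-Bayesian margin bounds [17]. A wrong prediction is charged only for the $\ell_1$ mass of the components of $x^\star$ that it misses. These charges can be summed over all scales.

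The second procedure is the center-of-gravity method of Levin and Newman (see [13]), run on a predicted orthant face. It passes quickly through scales at which $x^\star$ has no entries.

**Algorithm 2: Face$(x,\delta)$**

1. Set $r=K\sqrt{\delta/L}$, $\mathcal F=\{i:|x_i|>2r\}$ and
$$X=\{u:\ u_{\mathcal F^c}=0,\ |u_i-x_i|\le r\text{ for }i\in\mathcal F\}.$$
If $\mathcal F=\emptyset$, take one step with candidate $0$ and stop.
2. Repeat the following step $\lceil5|\mathcal F|\log K\rceil$ times. Take as candidate a center $z$ of the uniform distribution on $X\subset\mathbb R^{\mathcal F}$, and let $g=(\nabla f(z)+\mu\,\mathrm{sgn}(z))_{\mathcal F}$. Stop if $g=0$. Otherwise set $X\leftarrow\{u\in X:g^T(u-z)\le0\}$.

## 3. Globalization Strategy

Suitable values of $\delta$ and $T$ depend on unknown quantities. We therefore use a ladder of targets $\delta_h=2^{-h}\delta_0$, $h\in\mathbb Z$, similar to that of Renegar and Grimmer [18]. Only one level $h$ is active at a time, and each level keeps its own horizon $T_h$. Below, $x$ denotes the current iterate at the moment a procedure is called.

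**Algorithm 3: Epoch of length $N=2^\ell$, either *plain* or *with faces***

1. Set $K=N^4$, $h=0$, and $T_j=1$ for all $j\in\mathbb Z$. Take one step with candidate $x_{\rm ISTA}$ and set $\delta_0=\phi(x)-\phi(x_{\rm ISTA})$. If $\delta_0=0$, then $x$ is optimal and the method stops.
2. Repeat the following, interrupting as soon as $N$ steps have been taken in total.
   - In an epoch with faces, if $h$ is a nonnegative multiple of $\ell$ reached for the first time, run Face$(x,\delta_h)$.
   - Run Trial$(x,\delta_h,T_h)$.
   - On success, set $T_{h-1}\leftarrow\max\{T_{h-1},T_h\}$ and $h\leftarrow h-1$.
   - On failure, set $T_h\leftarrow2T_h$ and $h\leftarrow h+1$.

**Algorithm 4: OBA with a multiscale safeguard**

For $\ell=1,2,\dots$, the safeguard runs a plain epoch and then an epoch with faces, each of length $2^\ell$. Iteration $k$ consists of three operations.

1. Perform one OBA iteration [1, Algorithm 2] from $x^k$, obtaining $\tilde x^k$.
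2. Perform the next step of the safeguard, obtaining its candidate.
3. Let $x^{k+1}$ be whichever of these two points has the smaller value of $\phi$.

The safeguard adds one gradient and $O(1)$ function values to each iteration. It does not use $\lambda$, $s$, $\varepsilon$ or $\phi(x^\star)$. The only property of OBA needed for our bounds is $\phi(\tilde x^k)\le\phi(x^k)$. Appendix A establishes the following result.

**Theorem (convergence).** *Let $f$ be convex with an $L$-Lipschitz gradient. Suppose that $\Delta(x)\ge\frac\lambda2\|x-x^\star\|^2$ for all $x$, where $0<\lambda\le L$; this holds if $f$ is $\lambda$-strongly convex. There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2]$, Algorithm 4 satisfies $\Delta(x^k)\le\varepsilon\Delta(x^0)$ whenever*

$$k\ \ge\ C\min\Big\{\sqrt\kappa\,J,\ \ sJ+(s\kappa)^{1/3}m^{2/3}+sm\log^2(2\kappa)\Big\}. \tag{3}$$

*In particular, for all $k\ge0$,*

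$$\Delta(x^k)\le 2^{\,1-(k-k_0)/(Cs)}\,\Delta(x^0),\qquad k_0=C\big(s\kappa^{1/3}+s^2\log^2(2\kappa)\big). \tag{4}$$

For strongly convex $f$, the estimate $\Delta(x^{k+1})\le(1-1/\kappa)\Delta(x^k)$ of [1] also remains valid, since $\phi(x^{k+1})\le\phi(\tilde x^k)$.

## 4. Worst-Case Comparison

Table 1 compares the bounds. The last column describes a regime in which the gain over each earlier bound is a power of $\kappa$.

*Table 1. Order of the number of iterations.*

| Method | General bound | $s=1$, $J=\kappa^{1/3}$ |
|---|---|---|
| OBA [1] | $\kappa J$ | $\kappa^{4/3}$ |
| Accelerated methods [2, 3] | $\sqrt\kappa J$ | $\kappa^{5/6}$ |
| Restarted $\ell_1$-ball methods [6, 8], ignoring logarithms | $(s\kappa)^{1/3}J$ | $\kappa^{2/3}$ |
| Algorithm 4 | (3) | $\kappa^{1/3}$ |

One may ask whether better use of second-order information could improve (3). We call a deterministic method *local* if each point it queries is determined by the problem parameters and by the germs of $f$ at the earlier query points. Such a method may use derivatives of every order wherever they exist. Its output counts as a query.

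**Theorem (lower bound).** *There is an absolute constant $c>0$ with the following property. Let $s\ge1$ be an integer, and let $\kappa\ge300$, $0<\varepsilon\le2^{-12}$ and $\mu>0$. There are a dimension $n$ and a point $x^0$ such that, for every local method, some smooth strongly convex $f$ satisfies the following:*

- *$L/\lambda=\kappa$, and the solution of (1) has at most $s$ nonzeros;*
- *each of the first $c\,\mathcal N(s,\kappa,\varepsilon)$ query points $y$ has $\Delta(y)>\varepsilon\Delta(x^0)$.*

The proof is in Appendix B. The bounds (2) and (3) differ only by the term $sm\log^2(2\kappa)$. Hence Algorithm 4 is optimal up to an absolute constant in each of these cases:

- $s\le\kappa^{1/3}/\log^2(2\kappa)$, at every accuracy;
- $J\ge s\log^2(2\kappa)$, at every sparsity;
- $s\ge\sqrt\kappa$.

By the second case, the best linear rate that can be guaranteed uniformly over this problem class is $1-\Theta(1/\min\{s,\sqrt\kappa\})$.

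## 5. Final Remarks

For problems with sparse solutions, the condition number controls the length of an initial phase, and the sparsity controls the linear rate that follows. This requires neither strict complementarity nor a lower bound on the nonzero entries of $x^\star$.

Our bounds count iterations and evaluations of $f$. Centers can be approximated by sampling [15], but this is far more expensive than soft-thresholding, and we make no claim about running time. We have not determined whether the last term in (3) can be removed, or whether randomized methods can improve on (2).

## References

1. N. S. Keskar, J. Nocedal, F. Öztoprak and A. Wächter, *A second-order method for convex $\ell_1$-regularized optimization with active set prediction*, arXiv:1505.04315.
2. A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. 2 (2009).
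3. Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program. 140 (2013).
4. A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
5. Y. Ouyang, *An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball*, arXiv:2609.10314.
6. D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina, *Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization*, arXiv:2609.21880.
7. D. Martínez-Rubio and C. Guzmán, *Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates*, arXiv:2609.20701.
8. T. Loginov et al., *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910.
9. L. Xiao and T. Zhang, *A proximal-gradient homotopy method for the sparse least-squares problem*, arXiv:1203.3002.
10. H. Wu and Y. Xie, *On the resolution of $\ell_1$-norm minimization via a two-metric adaptive projection method*, arXiv:2504.12260.
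11. C.-p. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470.
12. T. T. A. Nghia, N. V. Vo and K. V. H. Vu, *A globally convergent Newton method with effective sets for convex composite optimization*, arXiv:2610.31992.
13. S. Bubeck, *Convex optimization: algorithms and complexity*, arXiv:1405.4980.
14. J. Nutini, M. Schmidt and W. Hare, *"Active-set complexity" of proximal gradient*, arXiv:1712.03577.
15. L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms 30 (2007).
16. N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.
17. J. Langford and J. Shawe-Taylor, *PAC-Bayes & margins*, NIPS 2002.
18. J. Renegar and B. Grimmer, *A simple nearly optimal restart scheme for speeding up first-order methods*, Found. Comput. Math. 22 (2022).
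19. C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31 (2015).

## Appendix A. Convergence Analysis

The following hypotheses are in force throughout this appendix. All constants in $O(\cdot)$ are absolute.

**Assumption A.1.** The function $f$ is convex, and $\nabla f$ is $L$-Lipschitz.

**Assumption A.2.** For some $\lambda\in(0,L]$, we have $\Delta(x)\ge\frac\lambda2\|x-x^\star\|^2$ for all $x$.

Let $S$ be the support of $x^\star$. With $G=L(y-y_{\rm ISTA})$, the proximal gradient inequality [2, Lemma 2.3] states that

$$\phi(y_{\rm ISTA})\le\phi(u)+G^T(y-u)-\frac{\|G\|^2}{2L}\qquad\text{for all }u. \tag{A1}$$

The right side is at most $\phi(u)+\frac L2\|y-u\|^2$. Taking $u=y+(x^\star-y)/(2\kappa)$ gives

$$\Delta(y)/(4\kappa)\le\phi(y)-\phi(y_{\rm ISTA})\le\Delta(y). \tag{A2}$$

The mass that a prediction can miss at error level $\Delta$ is measured by the nondecreasing function

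$$\omega(\Delta)=\max\{\|x^\star_I\|_1:\ I\subseteq S,\ \|x^\star_I\|^2\le4\Delta/\lambda\}.$$

We first determine when a trial succeeds.

**Lemma A.3.** *Let $\Delta=\Delta(x)$ and $0<\delta\le2\Delta/3$. Trial$(x,\delta,T)$ succeeds if either*

*(i) $T\ge400\sqrt{\kappa\delta/\Delta}$, or*

*(ii) $K\ge\kappa$ and $T\ge400\big[s\log K+(L\delta\,\omega(\Delta)^2/\Delta^2)^{1/3}\big]$.*

*Proof.* Put $\eta=3\delta/(2\Delta)\le1$ and $v=x+\eta(x^\star-x)$. By convexity, $\phi(v)\le\phi(x)-3\delta/2$. Until the trial succeeds, we therefore have $\phi(w)-\phi(v)\ge\delta/2$.

*Null steps give deep cuts.* Apply (A1) with $u=w+(v-w)/T$. Then $\phi(u)\le\phi(w)-\delta/(2T)$ and $y-u=(z-v)/T$. At a null step it follows that

$$G^T(z-v)>\frac\delta4+\frac{T\|G\|^2}{2L}\ge\|G\|\sqrt{\frac{\delta T}{2L}}.$$

Thus $G\neq0$ and $a^T(z-v)\ge15\beta$.

*Null steps decrease a relative entropy.* Fix any $\xi^\star$ with $u(\xi^\star)=v$. Let $\nu$ be the density of $\xi^\star+\beta\zeta$, where the $\zeta_i$ are independent with density $e^{-|t|}/2$. Define $D(\pi)=\int\nu\ln(\nu/\pi)\ge0$. A null step changes $D$ by

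$$\mathbb E_\nu\psi+\ln\mathbb E_\pi e^{-\psi}.$$

Since $\psi\ge1$ on a halfspace containing $\bar\xi$, the second term is at most $-(1-e^{-1})/4<-1/7$.

For the first term, let $Y=a^T(\zeta_1,\dots,\zeta_n)-\zeta_0a^Td$. Each $\zeta_i$ has mean $0$ and variance $2$, so $\mathbb EY^2\le4$. The depth of the cut gives

$$\psi(\xi^\star+\beta\zeta)\le\max\{0,Y-14\}\le Y^2/56,$$

and hence $\mathbb E_\nu\psi\le1/14$.

Each null step therefore decreases $D$ by at least $1/14$. If the initial value satisfies $D_0\le T/14$, there are at most $T$ null steps. Since $4T$ serious steps force success, it remains to choose $\xi^\star$ with $D_0\le T/14$.

*The initial entropy.* Let $\chi(t)=t+e^{-t}-1$, so that $\chi(t)\le\min\{t,t^2/2\}$ for $t\ge0$. We have $\mathbb E|\xi_i^\star+\beta\zeta_i|=\beta(1+\chi(|\xi_i^\star|/\beta))$ and $|\mathcal W|\ln K\le T/42$. Consequently,

$$D_0=\sum_i\Big[\ln\frac{b_i}\beta-1+\frac\beta{b_i}\big(1+\chi(|\xi_i^\star|/\beta)\big)\Big]\le\frac T{42}+\sum_i\frac\beta{b_i}\chi(|\xi_i^\star|/\beta). \tag{A3}$$

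Let $R=\sqrt{2\Delta/\lambda}\ge\|x-x^\star\|$, and note that $\eta^2R^2/\beta^2=2178\,\kappa\delta/(\Delta T)$.

- **Case (i).** Take $\xi_0^\star=0$ and $(\xi_1^\star,\dots,\xi_n^\star)=\eta(x^\star-x)$. Then (A3) gives $D_0\le T/42+1089\,\kappa\delta/(\Delta T)\le T/14$.

- **Case (ii).** Here $|\mathcal F|\ge s$, so $\|x_{\mathcal F^c}\|\le\|x_{S^c}\|\le R$. Match each $i\in S\setminus\mathcal F$ with a distinct $i'\in\mathcal F\setminus S$. Since $|x_i|\le|x_{i'}|$ and $x^\star_{i'}=0$,
$$|x_i^\star|\le|x_i^\star-x_i|+|x_{i'}-x^\star_{i'}|.$$
Thus $\|x^\star_{\mathcal F^c}\|^2\le2R^2$, which implies $\|x^\star_{\mathcal F^c}\|_1\le\omega(\Delta)$. Take
$$\xi_0^\star=\eta\|x_{\mathcal F^c}\|,\qquad(\xi_1^\star,\dots,\xi_n^\star)=\eta(x^\star-x)_{\mathcal F}+\eta x^\star_{\mathcal F^c}.$$
Then $u(\xi^\star)=v$. In (A3), use the quadratic bound on $\chi$ for $i\in\mathcal W$ and the linear bound elsewhere:
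$$D_0\le\frac T{42}+\frac{\eta^2R^2}{K\beta^2}+\frac{\eta\,\omega(\Delta)}\beta\le\frac T{42}+\frac{2178}T+\frac{33\,\omega(\Delta)}\Delta\sqrt{\frac{L\delta}T}.$$
By (ii), each of the three terms is at most $T/42$. ∎

We next treat the face phase.

**Lemma A.4.** *Suppose $\|x-x^\star\|\le r=K\sqrt{\delta/L}$. Then Face$(x,\delta)$ takes $O(s\log K)$ steps. If, in addition, no $|x_i^\star|$ lies in $(r/K^2,3r]$, then one of its candidates $z$ satisfies $\Delta(z)\le2s\delta/K^2$.*

*Proof.* Let $X_0$ be the initial box. We have $\mathcal F\subseteq S$, which bounds the number of steps. Every $u\in X_0$ has the same signs as $x^\star$ on $\mathcal F$ and vanishes elsewhere. Since $\nabla_if(x^\star)=-\mu\,\mathrm{sgn}(x_i^\star)$ on $S$, the first-order terms cancel, and

$$\Delta(u)\le\tfrac L2\|u-x^\star\|^2\qquad\text{for }u\in X_0.$$

The point $v=x^\star_{\mathcal F}$ belongs to $X_0$. For $i\notin\mathcal F$ we have $|x_i^\star|\le3r$, and hence $|x_i^\star|\le r/K^2$. Every point $u$ of $X'=v+K^{-2}(X_0-v)$ therefore differs from $x^\star$ in at most $s$ coordinates, by at most $2r/K^2$ in each. This gives $\Delta(u)\le2s\delta/K^2$ on $X'$.

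If $\mathcal F=\emptyset$ or some $g$ vanishes, a candidate minimizes $\phi$ on $X_0$ and we are done. Otherwise each step retains at most $3/4$ of the volume. Because $(3/4)^5<1/4$, the final set has smaller volume than $X'$. Some $u\in X'$ was therefore cut off by a candidate $z$, and convexity gives $\phi(z)\le\phi(u)$. ∎

The main step is to add up the work over all levels.

**Theorem A.5.** *There is an absolute constant $C_1$ such that an epoch of length $N=2^\ell$ reduces $\Delta$ by the factor $\varepsilon$ in either of these cases:*

*(a) the epoch is plain and $N\ge C_1\sqrt\kappa J$;*

*(b) the epoch is with faces and $N\ge C_1\big(sJ+(s\kappa)^{1/3}m^{2/3}+sm\ell^2\big)$.*

*Proof.* Let $\bar\Delta>0$ be the error at the start of the epoch, and suppose that the error stays above $\varepsilon\bar\Delta$ throughout. We bound the number of steps and obtain a contradiction for large $C_1$. Taking $C_1\ge6$ ensures that, in case (b),

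$$K\ge2^{10}\kappa,\qquad s\le N,\qquad\log\kappa\le3\ell.$$

*Step 1: the levels visited.* By Lemma A.3(i) and $T\ge1$, a failure at level $h$ implies $\Delta(x)<400^2\kappa\delta_h$. Together with (A2), this shows by induction that the current level always satisfies

$$\Delta(x)\le2^{19}\kappa\delta_h. \tag{A4}$$

We have $\delta_0\le\bar\Delta$, and a success at level $h$ requires $\delta_h\le\bar\Delta$. Every visited level therefore has $\delta_h\le2\bar\Delta\le8\kappa\delta_0$. It follows that the number of visited levels is $H=O(J+\log\kappa)$, and that at most $3+\log\kappa$ of them are negative.

*Step 2: work in terms of final horizons.* Let $\bar T_h$ be the final value of $T_h$. The horizons of successive failures at level $h$ at least double, so their sum is at most $\bar T_h$.

After a success at level $h$, the method can return to $h$ only through a failure at level $h-1$ whose horizon is at least as large. The horizons of the successes at level $h$ thus sum to at most $\bar T_{h-1}+\bar T_h$. Allowing for one unfinished trial, all trials together take at most $20\sum_h\bar T_h$ steps, where the sum runs over the visited levels.

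*Step 3: bounds on the final horizons.* Say that $x$ has *class* $j$ if $\delta_j\le\Delta(x)<2\delta_j$. The class never decreases, and the set $\mathcal J$ of classes that occur has at most $J+2$ elements. Define

$$\gamma_j=\Big(\frac{L\,\omega(2\delta_j)^2}{\delta_j}\Big)^{1/3},\qquad
\tau(h,j)=\begin{cases}400\cdot2^{(j-h)/2}\sqrt\kappa&\text{in case (a)},\\ 400\,(4s\ell+2^{(j-h)/3}\gamma_j)&\text{in case (b)}.\end{cases}$$

Call a trial at level $h$ *regular* if it starts with $\Delta(x)\ge\frac32\delta_h$. A regular trial that starts in class $j$ has $j\le h$. By Lemma A.3, it succeeds if $T_h\ge\tau(h,j)$.

After an irregular failure at level $h$, the error is below $\frac32\delta_h$. Each return to that level requires a success at level $h+1$, which reduces the error by at least $\delta_h/2$. Hence level $h$ has at most three irregular failures, and it has no success after the first of them.

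Call a number *admissible for $h$* if it equals $1$, or if it is at most $2\tau(h,j)$ for some $j\in\mathcal J$ that exceeds neither $h+1$ nor the current class. An admissible number remains admissible at later times. We claim that $T_h$ is always at most $2^o$ times a number admissible for $h$, where $o$ counts the irregular failures at level $h$ so far. This is true initially, and $T_h$ can change in three ways.

- A regular failure in class $j$ has $T_h<\tau(h,j)$, so the doubled value is admissible.
- An irregular failure doubles $T_h$ and increases $o$ by one.
- A success at level $h+1$ may replace $T_h$ by $T_{h+1}$. That level has had no irregular failure, so $T_{h+1}$ was admissible for $h+1$ when the trial began. The class was then at most $h+1$, because $\Delta(x)\ge\delta_{h+1}$. Since $\tau(h+1,j)\le\tau(h,j)$, the value $T_{h+1}$ is admissible for $h$.

This proves the claim, and with $o\le3$ we obtain

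$$\bar T_h\le8+16\max\{\tau(h,j):\ j\in\mathcal J,\ j\le h+1\}, \tag{A5}$$

where an empty maximum is zero.

In case (a), bound the maximum by a sum and add the geometric series in $h$. This gives $\sum_h\bar T_h=O(H+\sqrt\kappa|\mathcal J|)=O(\sqrt\kappa J)$, which is the required contradiction. The remaining steps concern case (b).

*Step 4: summing the missed mass.* For $j\in\mathcal J$, choose a set $I_j\subseteq S$ attaining $\omega(2\delta_j)$. Let $B_l$ consist of the indices $i$ for which $l$ is the largest $j\in\mathcal J$ with $i\in I_j$. The sets $B_l$ are disjoint, $B_l\subseteq I_l$, and $I_j\subseteq\bigcup_{l\ge j}B_l$. By the Cauchy–Schwarz inequality,

$$\omega(2\delta_j)\le\sum_{l\ge j}\sqrt{8|B_l|\delta_l/\lambda}.$$

Subadditivity of $t\mapsto t^{2/3}$ now gives $\gamma_j\le\sum_{l\ge j}(8\kappa|B_l|2^{j-l})^{1/3}$. We have $\sum_l|B_l|\le s$, and at most $\min\{s,J+2\}\le3m$ of the sets $B_l$ are nonempty. By Hölder's inequality,

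$$\sum_{j\in\mathcal J}\gamma_j=O\Big(\kappa^{1/3}\sum_l|B_l|^{1/3}\Big)=O\big((s\kappa)^{1/3}m^{2/3}\big). \tag{A6}$$

*Step 5: the face phases.* Let $r_h=K\sqrt{\delta_h/L}$. By (A4), $\|x-x^\star\|^2\le2^{20}\kappa^2\delta_h/L\le r_h^2$, so Lemma A.4 applies to every face phase. There are at most $H/\ell+1$ such phases, and together they take $O(s(J+\ell))$ steps.

For a nonnegative multiple $h$ of $\ell$, call the block of levels $h,\dots,h+\ell-1$ *quiet* if no $|x_i^\star|$ lies in $(r_h/K^2,3r_h]$. The face phase of a quiet block precedes all trials in that block. On completion it leaves

$$\Delta(x)\le2s\delta_h/N^8<\delta_{h+\ell}.$$

No later trial at a level up to $h+\ell$ can succeed. Each level of the block is therefore tried at most once, and its final horizon is at most $2$.

From one block to the next, $r_h$ decreases by the factor $\sqrt N$. Since $3K^2<N^{10}$, each nonzero entry of $x^\star$ prevents at most $20$ blocks from being quiet. By Step 1, the number of visited levels outside quiet blocks is thus

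$$O(\min\{s\ell,\ J+\ell\})=O(m\ell).$$

Applying (A5) to these levels and using (A6), we find

$$\sum_h\bar T_h=O\big(H+sm\ell^2+(s\kappa)^{1/3}m^{2/3}\big).$$

Adding the face phases gives $N=O(sJ+(s\kappa)^{1/3}m^{2/3}+sm\ell^2)$. For large $C_1$ this contradicts (b). ∎

**Proof of the convergence theorem.** The errors $\Delta(x^k)$ are nonincreasing, and both epochs of length $N$ end within the first $4N$ iterations. Theorem A.5(a) therefore gives the first bound in (3).

For the second bound we may assume $s\le\sqrt\kappa$, since otherwise the first is smaller. Let $B$ be the second expression in the minimum in (3). Choose $N=2^\ell\in[C_2B,2C_2B)$, where $C_2\ge2C_1$, and put $Z=N/(sm)\ge C_2\log^2(2\kappa)$. Since $sm\le\kappa$,

$$\ell^2\le2\log^2Z+2\log^2\kappa\le2\log^2Z+2Z/C_2\le Z/(2C_1),$$

provided that $C_2$ is a sufficiently large absolute constant. Hence $C_1sm\ell^2\le N/2$. The other two terms in Theorem A.5(b) also total at most $N/2$, so (3) follows.

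To obtain (4), set $J=(k-k_0)/(Cs)$. If $J\ge1$, apply (3) and use $m\le s$. If $J<1$, use $\Delta(x^k)\le\Delta(x^0)$. ∎

## Appendix B. Construction of Hard Problems

We combine resisting oracles [4] with local smoothing in the spirit of [19]. The first construction is a version of the classical fixed-dimension argument of [4]. The second hides a new part of the support at each scale.

Let $g$ be the maximum of finitely many finite, $1$-strongly convex functions, which we call *pieces*. With $\Lambda=\kappa-1$, define

$$E_g(y)=\min_p\ g(p)+\tfrac\Lambda2\|p-y\|^2,\qquad f(y)=E_g(y)-\mu\sum_iy_i.$$

The Moreau envelope $E_g$ has a $\Lambda$-Lipschitz gradient, is $(\Lambda/\kappa)$-strongly convex, and has the same minimizer and minimum value as $g$. Moreover, $\phi\ge E_g$, with equality on the nonnegative orthant. Suppose that $g$ attains the minimum value $0$ at a nonnegative point and that $x^0\ge0$. Then that point solves (1), and

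$$\Delta(x^0)\le g(x^0),\qquad\Delta(y)\ge g(p), \tag{B1}$$

where $p$ is the minimizer in the definition of $E_g(y)$, the *proximal point* of $y$.

At each query $y$, the adversary adds a piece and answers according to the maximum $\tilde g$ of the pieces added so far. These answers agree with the final function under the following condition.

**(C)** At the proximal point $p$ of $y$ for $\tilde g$, every piece added later is strictly smaller than $\tilde g(p)$.

Indeed, (C) implies that $g=\tilde g$ near $p$, while $g\ge\tilde g$ everywhere. Proximal points depend continuously on $y$, so $E_g=E_{\tilde g}$ near $y$, and $p$ is also the proximal point for $g$.

Both constructions have stages $j=0,\dots,M-1$. Stage $j$ has a base point $c_j$ and a scale $t_j$, with $c_0=x^0$. Its pieces have the form

$$\tfrac12\|x-c_j\|^2+t_j^2\psi_k.$$

The piece with $k=0$ is added when the stage begins, and piece $k\ge1$ is added at its $k$th query. After the last stage we add $\frac12\|x-c_M\|^2$. All other pieces will be negative at $c_M$, so $c_M$ minimizes $g$ with value $0$.

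### B.1 The cost of each digit

**Lemma B.1.** *If $\kappa>256n^2$ and $M\ge1$, the adversary can keep the relative error above $2^{-12M}$ for $Mn$ queries in dimension $n$.*

*Proof.* Take $x^0=(2,\dots,2)$ and $t_j=64^{-j}$. In stage $j$, write $t=t_j$ and $q=\sqrt n(x-c_j)/t$.

At the $k$th query $y$, $1\le k\le n$, choose $i_k$ to maximize $|(y-c_j)_i|$ among the indices not yet chosen in this stage. Let $\sigma_{i_k}\in\{\pm1\}$ be the sign of that component, with $+1$ at zero. Define

$$\psi_0=32(\|q\|_\infty-2),\qquad\psi_k=16\Big(\sigma_{i_k}q_{i_k}+\frac34-\frac k{4n}\Big),\qquad c_{j+1}=c_j-\frac{t\sigma}{\sqrt n}.$$

We record two estimates. First, if $\|q+\sigma\|_\infty\le0.1$, every piece of stage $j$ is at most

$$t^2\big(\tfrac12\cdot1.1^2-16\cdot0.15\big)<-t^2. \tag{B2}$$

This applies at $c_M$, where $\|q+\sigma\|_\infty\le1/63$. Also, $c_M\ge0$.

Second, for $j'>j$ we have $\sqrt n\|c_{j'}-c_j\|_\infty\le64t/63$ and $t_{j'}\le t/64$. In its own normalized coordinates $q'$, each $\psi$ of stage $j'$ is at most $32\|q'\|_\infty+12$. Expanding the square shows that every piece of a later stage, including the final piece, is everywhere at most

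$$\tfrac12\|x-c_j\|^2+t^2(1.6\|q\|_\infty+1.1). \tag{B3}$$

Now let $q$ correspond to the proximal point $p$ of the $k$th query.

- **Case 1: $\|q\|_\infty\ge5$.** Then $\psi_0\ge48$, and $\psi_0$ strictly exceeds every other $\psi$ of this stage.

- **Case 2: $\|q\|_\infty<5$.** Since $1/63+5/64<0.1$, estimate (B2) applies at $p$ to every earlier stage. Those pieces are below $-4096t^2$, whereas piece $0$ of the current stage is at least $-64t^2$. Thus only current pieces are active. The optimality condition for $p$ then gives
$$\Big\|q-\frac{\Lambda\sqrt n}{\kappa t}(y-c_j)\Big\|_\infty\le\frac{32n}\kappa<\frac1{8n}.$$
By the choice of $i_k$, it follows that $\psi_k\ge6$ and $\psi_{k'}<\psi_k$ for all $k'>k$.

In both cases,

$$\max_{k'\le k}\psi_{k'}\ge\max\{6,\ 32\|q\|_\infty-64\}>1.6\|q\|_\infty+1.1.$$

Together with (B3), this proves (C), and $g(p)\ge6t_{M-1}^2$. Finally, $g(x^0)\le12$ by the definition of the first stage and (B3). The claim follows from (B1). ∎

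### B.2 The cost of finding the support

**Lemma B.2.** *Let $1\le r\le T$ and $M\ge1$ be integers with $r\kappa>256T^3$. In a sufficiently large dimension, the adversary can keep the relative error above $16^{-M}$ for $MT$ queries, with a solution that has $Mr$ nonzeros.*

*Proof.* Take $x^0=0$, $t_j=4^{-j}$, $\vartheta=4^{-M}/(36T)$ and $n\ge2MT+9MT/\vartheta^2$.

At the start of stage $j$, choose a block $B_j$ of $T+r$ indices, disjoint from the earlier blocks. We require $|p_i|\le\vartheta$ on $B_j$ for every earlier proximal point $p$ with $\|p\|<3$. Each such point excludes at most $9/\vartheta^2$ indices, so a block of this kind exists.

At the $k$th query $y$, $1\le k\le T$, let $i_k$ maximize $y_i$ among the indices of $B_j$ not yet chosen. With $t=t_j$, define

$$\psi_0=16\Big(\frac78-\frac1{t\sqrt r}\sum_{i\in B_j}x_i\Big),\qquad\psi_k=16\Big(\frac{Tx_{i_k}}{t\sqrt r}-\frac18-\frac k{16T}\Big).$$

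Let $S_j$ consist of the $r$ indices of $B_j$ that are never chosen, and set $c_{j+1}=c_j+t\mathbf 1_{S_j}/\sqrt r$.

From the outset we also include the piece $\frac12\|x\|^2+A(\|x\|^2-4)$. Every other piece equals $\frac12\|x\|^2$ plus an affine function whose constant term and gradient norm are $O(T)$. We can therefore fix $A\ge1$ in advance so that this extra piece strictly dominates all others when $\|x\|\ge3$.

The extra piece is negative at $c_M$, since $\|c_M\|^2\le16/15$. Each piece of stage $j$ is at most $t^2(8/15-2)<0$ there. Thus the solution is $c_M\ge0$, which has $Mr$ nonzeros.

Let $p$ be the proximal point of the $k$th query of stage $j$. If $\|p\|\ge3$, then (C) holds and $g(p)\ge2$. Assume from now on that $\|p\|<3$.

*Later pieces of the same stage.* Let $i\in B_j$ be an index not yet chosen, so that $y_i\le y_{i_k}$. Subtracting components $i$ and $i_k$ of the optimality condition for $p$ gives

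$$(\kappa+2A\theta')(p_i-p_{i_k})=\Lambda(y_i-y_{i_k})+16\theta\,tT/\sqrt r,$$

where $\theta,\theta'\in[0,1]$ are the weights of piece $k$ and of the extra piece. Therefore

$$\frac{T(p_i-p_{i_k})}{t\sqrt r}\le\frac{16T^2}{r\kappa}<\frac1{16T}, \tag{B4}$$

and $\psi_{k'}(p)<\psi_k(p)$ for all $k'>k$.

*The current value.* Put

$$V=\max_{k'\le k}\psi_{k'}(p),\qquad P=\frac1{t\sqrt r}\sum_{i\in B_j}p_i,\qquad Q=\frac T{t\sqrt r}\max_{i\in B_j}p_i.$$

The definitions and (B4) give

$$V\ge16\max\{7/8-P,\ Q-1/4\}.$$

If $P>3/4$, then $Q\ge P/2>3/8$, because $|B_j|\le2T$. Hence $V\ge2$ in all cases. Since $|B_j\setminus S_j|=T$, we also have

$$-\frac1{t\sqrt r}\sum_{i\in S_j}p_i\le Q-P\le\frac V8. \tag{B5}$$

*Pieces of later stages.* Let $j'>j$. The blocks are disjoint, and $|p_i|\le\vartheta$ on all later blocks. By (B5),

$$\tfrac12\|p-c_{j'}\|^2-\tfrac12\|p-c_j\|^2\le t^2\Big(\frac V8+\frac8{15}\Big)+\frac{tT\vartheta}3.$$

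The remaining term $t_{j'}^2\psi(p)$ of any piece of stage $j'$ is at most

$$14t_{j'}^2+32t_{j'}T\vartheta\le\tfrac78t^2+8tT\vartheta.$$

Now $9T\vartheta\le t/4$. Every such piece, and the final piece, therefore exceeds $\frac12\|p-c_j\|^2$ at $p$ by at most

$$t^2\Big(\frac V8+\frac8{15}+\frac78+\frac14\Big)<t^2V,$$

where we used $V\ge2$. This proves (C).

We have shown that $g(p)\ge2t_{M-1}^2=32\cdot16^{-M}$ at every query. Since $g(0)\le14$, the claim follows from (B1). ∎

**Proof of the lower bound.** Apply Lemma B.1 with $n=\min\{s,\lfloor\sqrt\kappa/17\rfloor\}$ and $M=\lfloor J/12\rfloor$. This gives a lower bound of $\Omega(\min\{s,\sqrt\kappa\}J)$ queries, which proves the theorem when $s>\sqrt\kappa/19$.

When $s\le\sqrt\kappa/19$, also apply Lemma B.2 with

$$M=\min\{s,\lfloor J/4\rfloor\},\qquad r=\lfloor s/M\rfloor,\qquad T=\lfloor(r\kappa)^{1/3}/7\rfloor.$$

Here $T\ge r$ because $\kappa\ge343r^2$. We also have $r\kappa\ge343T^3$, $Mr\le s$ and $16^{-M}\ge\varepsilon$. Since $r\ge s/(2M)$ and $M\ge m/8$, the number of queries is

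$$MT=\Omega\big((s\kappa)^{1/3}m^{2/3}\big).$$

The larger of the two lower bounds is $\Omega(sJ+(s\kappa)^{1/3}m^{2/3})$, as required. ∎
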